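# A Girth Law for Embedding-Based Mean-Field Inference in Scaled Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural inference for Markov Logic Networks (MLNs) replaces the $\Theta(n^2)$ parameters of a mean-field posterior by a $k$-dimensional embedding for each of the $n$ entities. We determine what this replacement costs. We consider fixed quantifier-free formulae over unary and binary predicates, where a formula with $v$ variables has weight $O(n^{2-v})$, and mean-field distributions with one factor per entity and per pair. Let the knowledge graph have at most $dn$ observed pairs, with $1\le d\le n$, and let $g\ge3$ be the length of the shortest cycle of variables in a formula. Once $k$ exceeds a power of $\log n$, embeddings with a bilinear decoder reproduce every mean-field fixed point with a total loss of

$$O\!\left(\frac{d^{\,g-1}}{n^{g-3}\,k^{g-2}}+\frac dn\right)$$

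nats in the evidence lower bound. For transitivity and other triangle rules, the leading term is $d^2/k$, which does not grow with $n$. No high-temperature or uniqueness condition is needed. For $k$ up to a small multiple of $\sqrt{dn}$, the leading term is optimal for every typed clause with distinct predicates and at most one atom per pair of variables. In that range, other decoders of limited description length save at most a logarithmic factor in embedding size.

## 1 Introduction

A knowledge graph records few of the facts that could hold among its entities. Under the open-world assumption every other fact is a latent variable. A graph with $n$ entities and $O(n)$ records therefore poses an inference problem with $\Theta(n^2)$ unknowns.

Markov Logic Networks (Richardson & Domingos, 2006) use weighted logic rules to define a posterior over these unknowns. Even its mean-field approximation is too large to store. ExpressGNN (Zhang et al., 2020) instead decodes the probability of each fact from two entity embeddings. Part of each embedding comes from a graph neural network (GNN), and part is tuned freely. Zhang et al. show that the GNN part alone is insufficient, and they study the trade-off between dimension and accuracy experimentally.

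This leaves open how large the embeddings must be. Generic low-rank approximation gives an error of order $1/k$ per pair, hence $n^2/k$ in total. On a sparse graph, that far exceeds the number of observed facts unless $k$ is comparable to $n$.

In this paper, we settle the trade-off for *scaled* MLNs over unary and binary predicates, whose weights keep the total influence on each binary fact bounded. The bound may be any constant, so phase transitions and symmetry breaking are allowed. Our mean-field family has one factor per entity and per pair. With at most $dn$ observed pairs, the results are as follows.

- *Compactness:* For $k$ between a power of $\log n$ and $n$, embeddings lose $O(d^2/k)$ nats in total against any mean-field fixed point. If $d$ is polylogarithmic, a polylogarithmic dimension reproduces the whole mean-field distribution up to $o(1)$ in total variation.
- *Dependence on the rules:* If the formulae have girth $g$, the leading term improves to $d^{g-1}/(n^{g-3}k^{g-2})$.
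- *Optimality:* For $k\le c\sqrt{dn}$, this term is attained by every typed clause of girth $g$ with distinct predicates and at most one atom per pair of variables. The lower bound holds however the embeddings are computed.
- *Exact conditionals:* Under the exact posterior, the conditional distribution of each pair given the rest of the world obeys the same upper bound in expectation, with an extra $O(1/n)$ per pair.

These are results on expressive power. They do not assert that gradient descent finds the embeddings.

## 2 Related Work

**Markov Logic Networks.** Dividing weights by powers of the domain size is a standard way to prevent marginals from degenerating as the domain grows (Mittal et al., 2019). Our scaling is that of dense exponential random graph models (Chatterjee & Diaconis, 2013). It leaves two-variable formulae unscaled.

**Neural variational inference.** pLogicNet (Qu & Tang, 2019) and ExpressGNN parameterize mean-field posteriors by embeddings. Zhang et al. (2020) use automorphisms to characterize which latent facts have equal posteriors in all MLNs. That tells us what an inference network must distinguish, but not how large it must be. The loss we study is the amortization gap of Cremer et al. (2018).

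**Knowledge graph embedding.** Bilinear models (Nickel et al., 2011) are fully expressive when the dimension grows linearly with $n$ (Trouillon et al., 2017; Balažević et al., 2019). Gutiérrez-Basulto & Schockaert (2018) study which hard rules geometric embeddings can express. Bhattacharjee & Dasgupta (2019) bound the dimension needed to embed a given relation. Our target is instead the solution of a probabilistic inference problem.

**Low-rank structure.** Frieze & Kannan (1999) and Udell & Townsend (2019) give approximations whose rank is polynomial in the inverse accuracy. A polylogarithmic rank is known when the matrix is *assumed* to come from an analytic kernel on a finite-dimensional space (Xu, 2018). The closest earlier result is by Eldan & Gross (2018), who approximate mean-field solutions of exponential random graphs by block models at fixed accuracy. Alvarado et al. (2026) study the step-function structure of entropy-maximizing multi-relational graphons. We need every fixed point, arbitrary evidence, and inverse-polynomial accuracy.

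Our proof uses the classical Lyapunov–Schmidt reduction, in the spirit of determining modes (Foias & Prodi, 1967). The passage to exact conditionals uses a second-moment argument of Chatterjee & Dembo (2016).

## 3 Preliminary

**Knowledge Graph.** The entities are $[n]$, and all predicates are unary or binary. The *entity type* $u_x\in\mathcal U$ lists the truth values of the atoms that mention only $x$. For $x\ne y$, the *pair type* $A_{xy}\in\Sigma$ lists those of all atoms $r(x,y)$ and $r(y,x)$. Reversing a pair turns its type $s$ into a type $\bar s$. A world is a choice of $(u,A)$.

A knowledge graph gives the truth values of some atoms. Let $\Sigma_{xy}\subseteq\Sigma$ be the pair types consistent with it. A pair is *observed* if $\Sigma_{xy}\neq\Sigma$. We write $m$ for an upper bound on the number of observed unordered pairs, and $d=m/n$. Unary evidence is unrestricted.

**Markov Logic Networks.** Fix a finite set of formulae without quantifiers or constants. The posterior gives each world consistent with the knowledge graph a probability proportional to

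$$\exp\Big(\sum_f w_f\cdot\#\{\text{true groundings of }f\}\Big).$$

The MLN is *scaled* if $|w_f|\le\beta n^{2-v_f}$, where $v_f$ is the number of variables of $f$ and $\beta$ is a fixed constant. Throughout, $C$, $c$ and implied constants depend only on the vocabulary, the formulae and $\beta$. They may change from line to line.

**Girth.** The *shape* of a formula is the simple graph that joins two distinct variables when they occur in a common atom. The *girth* $g\geq3$ of the MLN is the length of the shortest cycle in any shape. We set $g=\infty$ if all shapes are forests. Transitivity has girth 3. A chain rule with $\ell\geq2$ binary atoms in its body has girth $\ell+1$.

## 4 Variational Inference with Entity Embeddings

### 4.1 The mean-field problem

A mean-field distribution $Q=(U,V)$ draws all entity types $u_x\sim U_x$ and pair types $A_{xy}\sim V_{xy}$ independently, respecting the evidence. This family contains the distributions that factorize over individual atoms. Up to a constant, the evidence lower bound (ELBO) is

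$$\mathcal L(Q)=H(U,V)+\operatorname{Ent}(Q),$$

where $H$ is the expected total weight of the true ground formulae.

We regard $H$ as a polynomial that is affine in each factor. The expectation of a ground formula is written using only the entities and pairs on which it has an atom. The *field* on a pair is the vector $\Lambda_{xy}\in\mathbb R^\Sigma$ given by

$$\Lambda_{xy}(s)=\partial H/\partial V_{xy}(s).$$

We call $Q$ a *fixed point* if

$$V_{xy}=\operatorname{softmax}_{\Sigma_{xy}}(\Lambda_{xy})\qquad\text{for all }x\ne y. \tag{1}$$

Every local maximum of $\mathcal L$ satisfies (1). The *gap* of $Q$ is $\max\mathcal L-\mathcal L(Q)$. It equals the amount by which the KL divergence from $Q$ to the posterior exceeds that of the best mean-field distribution.

### 4.2 The inference network

**Definition 4.1.** A *$k$-dimensional embedding model* consists of vectors $\omega_x\in\mathbb R^k$ and matrices $\Theta_s\in\mathbb R^{k\times k}$ with $\Theta_{\bar s}=\Theta_s^\top$. It reads $U_x$ from designated coordinates of $\omega_x$ and sets

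$$V_{xy}=\operatorname{softmax}_{\Sigma_{xy}}(G_{xy}),\qquad G_{xy}(s)=\omega_x^\top\Theta_s\,\omega_y .$$

This is the tunable part of ExpressGNN with a bilinear decoder. The decoder predicts the atoms of a pair jointly and conditions on the facts observed on that pair. It can therefore apply a rule such as $\texttt{Friend}(x,y)\Rightarrow\texttt{Like}(x,y)$ directly.

## 5 Expressive Power of Embeddings as Inference Network

A simple case shows the mechanism.

**Example.** For one symmetric relation and a triangle formula, the field is essentially a constant plus $\beta V^2/n$. Suppose that $V=L+E$, where $L$ has low rank and $\|E\|_F^2=O(m)$. Then

$$V^2=(LV+EL)+E^2 .$$

The first part has low rank. The matrix $E^2/n$ has trace norm $O(d)$, so truncating it to rank $k$ leaves a squared Frobenius error of $O(d^2/k)$.

The main step is to show that such an $L$ always exists, although (1) may have exponentially many solutions. Each row of $V$ solves one common equation, except at its observed entries. The approximate solutions of that equation lie near boundedly many analytic pieces of bounded dimension.

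For a constant $c>0$ supplied by the proof, put

$$\rho_k=\frac{m+n}{n^2}+e^{-k^{c}},\qquad \mathcal E_k=\frac{n^2\rho_k^{\,g-1}}{k^{g-2}},$$

with $\mathcal E_k=0$ if $g=\infty$.

**Theorem 1.** *For every scaled MLN, every knowledge graph, every fixed point $Q$ and every $k\ge C$, there is a $k$-dimensional embedding model $Q'$ such that*

$$|\mathcal L(Q)-\mathcal L(Q')|+\mathrm{KL}(Q'\|Q)\le C(\mathcal E_k+\rho_k).$$

The proof is in Appendix B. The bound is attained by a broad class of single rules.

**Definition 5.1.** A *plain rule* with shape $F$ is a clause

$$\neg\Big(\bigwedge_{i=1}^{v}T_i(x_i)\ \wedge\bigwedge_{ij\in E(F)}B_{ij}(x_i,x_j)\Big),$$

where the $T_i$ are distinct unary predicates and the $B_{ij}$ are literals of distinct binary predicates.

For instance, every typed chain rule without repeated predicates, with at least two binary atoms in its body, is plain.

**Theorem 2.** *Consider one plain rule of girth $g<\infty$ with weight $n^{2-v}$. Let $m\le n^2$ and $1\le k\le c\sqrt m$. For each of the following classes, there is a knowledge graph with at most $m$ observed pairs on which every member of the class has gap at least*

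$$c\,n^2(m/n^2)^{g-1}/k^{g-2}.$$

*(a) The $k$-dimensional embedding models.*

*(b) The mean-field distributions obtained by giving each entity a $k$-bit label and choosing a decoder from a family of at most $2^{k\sqrt m}$ functions, fixed in advance. A decoder computes $V_{xy}$ from $x$, $y$, their labels and $\Sigma_{xy}$.*

The proof is in Appendix A. In both parts the embeddings may depend arbitrarily on the whole knowledge graph, so a more powerful GNN does not help. Together the theorems give the following law.

**Corollary.** *Let $1\le d\le n$ and $(\log n)^C\le k\le c\sqrt{dn}$. For a plain rule of girth $g<\infty$ with weight $n^{2-v}$, the gap of the best $k$-dimensional embedding model, in the worst case over knowledge graphs with at most $dn$ observed pairs, is*

$$\Theta\!\left(\frac{d^{\,g-1}}{n^{g-3}k^{g-2}}\right)+O\!\left(\frac dn\right).$$

*For $g=3$ it is $\Theta(d^2/k)$.*

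The score matrices in Theorem 1 have polynomially bounded entries. Rounding their singular-vector factors gives labels of $O(k\log n)$ bits with a fixed inner-product decoder. By part (b), the decoders considered there save at most a factor $O(\log n)$ in label length in the worst case.

The upper bound also extends beyond mean-field distributions. For a world $(u,A)$, let $p_e$ be the exact posterior distribution of the pair type $A_e$ given the rest of that world. Pseudo-likelihood learning is built on such conditionals.

**Theorem 3.** *For every scaled MLN, knowledge graph and $k\ge C$, one can assign to each world a $k$-dimensional embedding model, with pair factors $V'_e$, such that under the exact posterior*

$$\mathbb E\sum_e \mathrm{KL}(p_e\|V'_e)\le C(\mathcal E_k+n).$$

The proof is in Appendix C. Three remarks describe the scope of these results.

- *Fully factorized posteriors:* Suppose that no formula has two different binary atoms on the same two variables. Then Theorems 1 and 2 also hold for the atom-by-atom family of Zhang et al., with sigmoids in place of the softmax (Appendix B.4).
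- *Strong rules on few pairs:* The log-weight of a world may include an arbitrary extra function of the entity types and of a designated set of pairs. An example is the set of conclusions of unscaled rules whose bodies are observed. Theorem 1 still holds if these pairs are counted in $m$ and keep their own parameters (Appendix B.4).
- *The scaling cannot simply be dropped:* For a plain triangle rule with the larger weight $m^{-1/2}$, the lower bound becomes $\Omega(m/k)$ (Appendix A.3). This grows with $n$ even at constant degree.

## 6 Conclusion

For scaled MLNs over unary and binary predicates, the worst-case cost of representing mean-field posteriors by entity embeddings is governed by the density of the evidence and the girth of the rules. On graphs of polylogarithmic average degree, a polylogarithmic dimension makes this cost vanish. Our constants grow quickly with $\beta$ and with the vocabulary, so the results are asymptotic. They do not cover general unscaled weights, such as the unit weights in the experiments of Zhang et al.

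# Appendix

We write $|\cdot|$ for the Euclidean norm and $\operatorname{rms}$ for the root mean square of an array. The Hessian of log-sum-exp lies between $0$ and $I$. Hence, for the softmax over any fixed set,

$$|\operatorname{softmax}a-\operatorname{softmax}b|\le|a-b|,\qquad \mathrm{KL}(\operatorname{softmax}a\,\|\operatorname{softmax}b)\le\tfrac12|a-b|^2. \tag{2}$$

## A Counter Examples: Proof of Theorem 2

Let $\gamma>0$ be a sufficiently small constant depending on the rule. The constants $C$ and $c_0$ in this appendix do not depend on $\gamma$.

### A.1 The knowledge graph

Put $\ell=g-1\ge2$, and number the variables of a shortest cycle $0,\dots,\ell$. This cycle has no chord. Choose a power of two $K\in[100k/\gamma,\,200k/\gamma]$ and a multiple $N$ of $2K$ in $[\gamma\sqrt m/2,\,\gamma\sqrt m]$. The assumption $k\le c\sqrt m$ makes this possible.

Give each variable $i$ its own set $X_i$ of entities, with these sets disjoint. The size of $X_i$ is $N$ on the cycle and $\lfloor n/v\rfloor\ge N$ off it. Observe that $T_i$ holds exactly on $X_i$. Only groundings in $\prod_iX_i$ can now be violated.

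Each entity $x$ of $X_0,\dots,X_\ell$ receives a sign $\epsilon_x$ and an index $\iota_x$. The indices range over $[N/2]$ in $X_0$ and over $[K]$ in the other sets. Within each set, all combinations of sign and index are equally frequent.

Let $M$ be a $K\times K$ Hadamard matrix, and let $S\in\{\pm1\}^{(N/2)\times K}$ be chosen later. Put $M_1=S$ and $M_2=\dots=M_\ell=M$. For $1\le i\le\ell$, observe the truth values

$$B_{i-1,i}(x,y)=\tfrac12\big(1+\epsilon_x\epsilon_yM_i(\iota_x,\iota_y)\big),\qquad x\in X_{i-1},\ y\in X_i .$$

There are $\ell N^2\le m$ observed pairs. Every row and column of these matrices has mean $1/2$.

Fix $x\in X_0$ and $y\in X_\ell$, and average the product of the $\ell$ observed literals over the intermediate entities. When the product is expanded, a term that uses some but not all of the $M_i$ contains an intermediate sign exactly once, so it vanishes. The average is therefore $2^{-\ell}(1+Y_{xy})$, where

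$$Y_{xy}=\sigma\,\epsilon_x\epsilon_y\,(SO)(\iota_x,\iota_y),\qquad \sigma=K^{-(\ell-1)/2},\qquad O=(M/\sqrt K)^{\ell-1}.$$

The matrix $O$ is orthogonal, so $\operatorname{rms}(Y)=\sigma$.

### A.2 A small gap forces the model to encode $Y$

Each remaining edge $b=ij$ of the shape gives a latent block $X_i\times X_j$. Call $X_0\times X_\ell$ the *target block*. Put

$$\theta_b=\prod_{h\notin\{i,j\}}\frac{|X_h|}{n}.$$

Every edge misses a cycle variable, so $\theta_b\le\gamma$. For the target block write $\theta=\theta_b$. Then $\theta\asymp(N/n)^{\ell-1}$.

Suppose that a mean-field distribution $Q$ has

$$\operatorname{gap}(Q)\le\gamma^2N^2\theta^2\sigma^2. \tag{3}$$

For fixed $\gamma$, the right side is of order $n^2(m/n^2)^{\ell}k^{1-\ell}$. It therefore suffices to choose $S$ so that no model in the given class satisfies (3).

On a latent block $b$, let $q_b(e)$ be the probability under $Q$ that the literal $B_b$ holds on the pair $e$. Given all other factors, the optimal factor $V_e^*$ gives this literal the log-odds

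$$\lambda_e=-\theta_b\cdot(\text{average product of the other literal probabilities})\in[-1,0],$$

where the average is over the groundings through $e$. It leaves the other atoms on $e$ uniform.

No grounding in $\prod_iX_i$ contains two pairs of the same block. Updating a whole block thus raises $\mathcal L$ by exactly $\sum_{e}\mathrm{KL}(V_e\|V_e^*)$, and this gain is at most the gap. Each block has at least $N^2$ pairs. Writing $\operatorname{sig}$ for the sigmoid, (3) and Pinsker's inequality give

$$\operatorname{avg}_{e\in b}\mathrm{KL}(V_e\|V^*_e)\le(\gamma\theta\sigma)^2,\qquad \operatorname{rms}\big(q_b-\operatorname{sig}(\lambda)\big)\le\gamma\theta\sigma. \tag{4}$$

Let $\bar q_b$ be the mean of $q_b$. By (4), $\bar q_b\ge1/5$. Put

$$\Delta=\sum_b\operatorname{rms}(q_b-\bar q_b),$$

summed over the latent blocks. Replace every $q_b$ by $\bar q_b$ in the formula for $\lambda$. By telescoping and Jensen's inequality, this changes $\lambda$ on block $b$ by at most $\theta_b\Delta$ in rms. There are two cases for the result.

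- A block other than the target has at most one endpoint on the cycle. With at most one cycle variable fixed, the observed product averages to $2^{-\ell}$. The new value of $\lambda$ is therefore constant on the block.
- On the target block, the new value is $-a\theta(1+Y)$. Here $a$ is $2^{-\ell}$ times the product of the other means $\bar q_b$, so $1/C\le a\le1$.

The mean is the best constant approximation in rms. Hence (4) yields

$$\Delta\le|E(F)|\,(\gamma\theta\sigma+\gamma\Delta)+\theta\sigma .$$

For small $\gamma$ this gives $\Delta\le3\theta\sigma\le3\gamma\sigma$. Consequently, on the target block,

$$\operatorname{rms}\big(\lambda+a\theta(1+Y)\big)\le3\gamma\theta\sigma. \tag{5}$$

### A.3 The two lower bounds

**Part (a).** Let $S$ consist of stacked copies of $M$. For each row of $M$, choose a uniformly random entity of $X_0$ that carries it. For each index in $[K]$, choose a uniformly random entity of $X_\ell$ with that index.

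By Markov's inequality, some resulting $K\times K$ submatrix satisfies the first bound of (4) and the square of (5), each weakened by a factor of 3. On this submatrix, the rows of $Y$ are orthogonal and have squared norm $\sigma^2K$.

Every pair type has probability at least $1/C$ under $V_e^*$. Fix two types that differ only in the target literal. By Pinsker's inequality, there is $c_0>0$ with the following property: if $\mathrm{KL}(V_e\|V_e^*)\le c_0$, the log-odds of these two types under $V_e$ is within $C\sqrt{\mathrm{KL}(V_e\|V_e^*)}$ of $\lambda_e$. For an embedding model, these log-odds form a matrix of rank at most $k$.

Since $\sigma^2\le1/K$, at most $3\gamma^2K/c_0\le K/2$ entries of the submatrix have divergence above $c_0$. Delete the rows that contain them. By (4) and (5), the remaining rows of $Y$ lie within squared Frobenius distance $C\gamma^2\sigma^2K^2$ of a matrix of rank at most $k+1$.

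By the Eckart–Young theorem, this squared distance is at least

$$(K/2-k-1)\,\sigma^2K\ge\sigma^2K^2/4 .$$

This is a contradiction for small $\gamma$.

**Part (b).** On the target block, clip the literal probabilities to $[\operatorname{sig}(-1),1/2]$ and let $\hat\lambda$ be their logits. By (4) and (5),

$$\operatorname{rms}\big(\hat\lambda+a\theta(1+Y)\big)\le C\gamma\theta\sigma .$$

Let $R(i,j)$ be the average of $-\epsilon_x\epsilon_y\hat\lambda_{xy}$ over the entities with indices $i$ and $j$. The constant term cancels, so

$$\operatorname{rms}(RO^\top-a\theta\sigma S)\le C\gamma\theta\sigma .$$

For small $\gamma$, the sign matrix of $RO^\top$ therefore agrees with $S$ on at least three quarters of its entries.

That sign matrix is determined by the decoder and the labels of $2N$ entities. It has at most $2^{2Nk+k\sqrt m}\le2^{4Nk/\gamma}$ possible values. By Hoeffding's inequality, a uniformly random $S$ agrees this closely with a given matrix with probability at most $e^{-NK/16}$. Since $K\ge100k/\gamma$, the union bound is less than one. Hence some $S$ rules out (3) for the whole class. ∎

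For a plain triangle rule with weight $m^{-1/2}$, the target block is the only latent block, and $\theta=Nm^{-1/2}\in[\gamma/2,\gamma]$. The same proof applies, and the right side of (3) is then of order $m/k$.

## B Proof of Theorem 1

We first show that the probabilities of an approximate fixed point are close to a low-rank matrix. We then show that its fields are much closer to one.

Let $V^s$ be the matrix with entries $V_{xy}(s)$ and zero diagonal. All $L^2$ spaces use the uniform probability measure. In particular, the Hilbert–Schmidt norm of an integral operator is the rms of its kernel.

### B.1 The form of the fields

A *rooted pattern* $F$ is a loopless multigraph with two distinct roots. Each vertex $i$ carries an entity type $\alpha_i$. Each edge $ij$ has an orientation and carries a pair type $s_{ij}$. Define

$$t_F(x,y)=\operatorname{avg}\ \prod_iU_{x_i}(\alpha_i)\prod_{ij\in E(F)}V^{s_{ij}}_{x_ix_j},$$

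where the roots are placed at $x$ and $y$, and the other vertices range independently over $[n]$.

For $x\ne y$ we claim that

$$\Lambda_{xy}(s)=\sum_{F\in\mathcal M_s}c_F\,t_F(x,y)+\frac1n\sum_{F\in\mathcal N_s}c_F\,t_F(x,y), \tag{6}$$

where the two families of patterns are fixed and finite, and $|c_F|\le C$. Moreover, each *main pattern* $F\in\mathcal M_s$ is simple, and its roots are at distance at least $g-1\geq2$.

To see this, group the groundings of each formula by which variables coincide. The injective groundings give sums over injective placements of its shape. Differentiating deletes one edge and makes its endpoints the roots. These are then at distance at least $g-1$.

The other groundings use fewer entities, so they carry an extra factor $O(1/n)$ after normalization. Finally, inclusion–exclusion turns injective sums into unrestricted sums. Each correction merges vertices and also carries a factor $O(1/n)$. Terms with a loop vanish, and the roots cannot merge because $x\ne y$. This proves (6).

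We also need bounds on second derivatives. For distinct pairs $e,e'$, let $a_{ee'}=1/n$ if they share an entity and $a_{ee'}=1/n^2$ otherwise. Counting the groundings that contain both pairs shows that

$$\text{the absolute coefficients of }\ \partial^2H/\partial V_e\,\partial V_{e'}\ \text{ sum to at most }Ca_{ee'}. \tag{7}$$

The second derivative is zero for $e=e'$. Since $\sum_{e'}a_{ee'}\le3$, the Hessian of $H$ in $V$ has operator norm at most $C$ at every mean-field distribution.

### B.2 Approximate fixed points are close to low rank

For any $(U,V)$, define the *defect*

$$\delta=\frac1{n^2}\sum_{x\ne y}\big|V_{xy}-\operatorname{softmax}_{\Sigma}(\Lambda_{xy})\big|^2 .$$

This softmax ignores the evidence. A fixed point has $\delta\le4m/n^2$.

**Lemma 1.** *There is a constant $\kappa$ such that, for every $(U,V)$ and every integer $D\ge1$, there are matrices $L^s$ with entries bounded by $C$, rank at most $CD^\kappa$, and*

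$$\operatorname{rms}(V^s-L^s)^2\le C(\delta+1/n+4^{-D}).$$

*Proof.* **Step 1: one equation for all rows.** Keep $(U,V)$ fixed, and work in the Hilbert space

$$\mathcal H=\mathbb R^{\mathcal U}\oplus L^2([n];\mathbb R^\Sigma).$$

Entity $x$ gives a point $z_x=(U_x,V_{x\cdot})$ of norm at most 2.

For $z=(a,h)\in\mathcal H$, define $\Phi(z)(y,s)$ by the first sum of (6), with the factors at the first root replaced as follows: $U_x$ becomes $a$, and $V_{x\cdot}$ becomes $h$. The polynomial map $\Phi$ does not depend on $x$. Put

$$\Psi(z)(y)=\operatorname{softmax}_\Sigma\big(\Phi(z)(y,\cdot)\big),\qquad \mathcal T(z)=(a,\Psi(z)).$$

By (6), the residuals $\varepsilon_x=\|z_x-\mathcal T(z_x)\|$ satisfy

$$\operatorname{avg}_x\varepsilon_x^2\le C(\delta+1/n). \tag{8}$$

The term $1/n$ accounts for the entry $y=x$ and for the second sum in (6).

**Step 2: bounds independent of $n$.** In a main pattern, the neighbors of the first root are distinct averaged vertices. Each term of $\Phi$ therefore has the form

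$$c_F\,a(\alpha)\,\mathcal K(h^{s_1}\otimes\dots\otimes h^{s_j}),$$

where $\mathcal K:L^2([n]^j)\to L^2([n])$ has a kernel bounded by 1. This has three consequences.

(i) On bounded subsets of the complexification of $\mathcal H$, the map $\Phi$ is bounded and Lipschitz into the *supremum* norm. So there is a constant $r_0>0$ such that every coordinate of $\Phi$ has imaginary part at most 1 in absolute value, within distance $r_0$ of any $z_x$. There the softmax denominator cannot vanish, and $\Psi$ is holomorphic, bounded and Lipschitz into the supremum norm.

(ii) The derivative of $\Psi$ in $h$ at $z_x$ is an integral operator with a bounded kernel. The variable $a$ has bounded dimension. Hence $\|\mathcal T'(z_x)\|_{\rm HS}\le C$.

(iii) For every $\eta>0$, the points $\mathcal T(z_x)$ can be covered by $C_\eta$ balls of radius $\eta$. Indeed, each $\mathcal K$ is within $\eta'$ in operator norm of an operator of rank at most $1/\eta'^2$. The image of a bounded set under $\mathcal K$ thus has covering numbers independent of $n$. Finite sums and Lipschitz maps preserve this property.

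**Step 3: reduction to bounded dimension.** By (i) and Cauchy's estimate, there is a constant $r\in(0,r_0/2)$ such that

$$\|\mathcal T'(z)-\mathcal T'(z_x)\|_{\rm op}\le1/4\qquad\text{for all complex }z\text{ with }\|z-z_x\|\le r.$$

Put $\eta=r/32$. If $\varepsilon_x>\eta$, set row $x$ of each $L^s$ to zero. The error in this row is at most $C\varepsilon_x$.

By (iii), the remaining points $z_x$ split into at most $C$ groups of diameter at most $4\eta$. Fix a group and a member $z_*$. Let $P$ be the orthogonal projection onto the left singular vectors of $\mathcal T'(z_*)$ whose singular values exceed $1/4$. By (ii), its rank is at most a constant $\kappa$. On the complex ball of radius $r$ about $z_*$,

$$\|(I-P)\mathcal T'(z)\|_{\rm op}\le1/2 .$$

For $\zeta$ in the complexified range of $P$ with $\|\zeta\|<r/4$, define

$$\Gamma_\zeta(z)=Pz_*+\zeta+(I-P)\mathcal T(z).$$

This map is $\frac12$-Lipschitz on that ball, and it moves $z_*$ by at most $r/4+\eta\le r/2$. It therefore maps the ball into itself and has a unique fixed point $\psi(\zeta)$ there. The map $\psi$ is a uniform limit of holomorphic iterates. So it is holomorphic, and it is real at real arguments.

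For a member $z_x$ of the group, take $\zeta_x=P(z_x-z_*)$. Then $\|\zeta_x\|\le r/8$ and

$$\Gamma_{\zeta_x}(z_x)-z_x=(I-P)\big(\mathcal T(z_x)-z_x\big).$$

The contraction property gives $\|z_x-\psi(\zeta_x)\|\le2\varepsilon_x$. By (i),

$$\|V_{x\cdot}-\Psi(\psi(\zeta_x))\|\le C\varepsilon_x .$$

**Step 4: Taylor expansion.** The map $\Psi\circ\psi$ is holomorphic and bounded in supremum norm for $\|\zeta\|<r/4$. By Cauchy's estimate, its homogeneous part of degree $j$ is at most $C2^{-j}$ in that norm when $\|\zeta\|\le r/8$.

Define row $x$ of $(L^s)_s$ as the Taylor polynomial of degree $D$, evaluated at $\zeta_x$. This row has bounded entries and is within $C(\varepsilon_x+2^{-D})$ of $V_{x\cdot}$. All rows from one group lie in the span of at most $(D+1)^\kappa$ coefficient vectors. There are at most $C$ groups, so the rank bound holds. The error bound follows from (8). ∎

### B.3 Each layer of a pattern reduces the error

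**Lemma 2.** *Suppose that each $L^s$ has bounded entries, rank at most $R$, and $\operatorname{rms}(V^s-L^s)^2\le C\rho$, where $R\geq1$. Let $F$ be a fixed rooted pattern with $b$ edges.*

*(a) The matrix $t_F$ is within $C\sqrt\rho$ in rms of a matrix of rank at most $R^b$.*

*(b) Suppose that the roots are at distance at least $\ell$, for a fixed $\ell\ge2$. For every integer $j\ge1$, the matrix $t_F$ is within $C\rho^{\ell/2}j^{-(\ell-1)/2}$ in rms of a matrix of rank at most $\ell(R^b+j)$.*

*Proof.* For (a), replace $V^s$ by $L^s$ on the edges at the first root. Write each $L^s$ as a sum of $R$ rank-one matrices. The result is then a sum of at most $R^b$ products of a function of $x$ and a function of $y$. All factors are bounded, so telescoping and Jensen's inequality bound the error by $C\sqrt\rho$.

For (b), split the vertices into layers $S_0,\dots,S_\ell$:

- $S_0$ contains only the first root, and $S_\ell$ only the second.
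- For $1\le i\le\ell-2$, the layer $S_i$ contains the vertices at distance $i$ from the first root.
- $S_{\ell-1}$ contains all remaining vertices.

Every edge lies within one layer or joins consecutive layers. Thus $t_F$ is the kernel of a product $\mathcal K_1\cdots\mathcal K_\ell$, where

$$\mathcal K_i:L^2([n]^{S_i})\to L^2([n]^{S_{i-1}}).$$

The kernel of $\mathcal K_i$ is the product of the edge factors between the two layers, multiplied by a bounded function of each layer.

Replace those edge factors by the corresponding $L^s$. As in (a), this gives an operator of rank at most $R^b$, with a remainder of Hilbert–Schmidt norm at most $C\sqrt\rho$. Move the top $j$ singular components of the remainder into the low-rank part. We obtain $\mathcal K_i=\mathcal A_i+\mathcal B_i$ with

$$\operatorname{rank}\mathcal A_i\le R^b+j,\qquad\|\mathcal B_i\|_{\rm HS}\le C\sqrt\rho,\qquad\|\mathcal B_i\|_{\rm op}\le C\sqrt{\rho/j}.$$

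By telescoping, $\mathcal K_1\cdots\mathcal K_\ell-\mathcal B_1\cdots\mathcal B_\ell$ has rank at most $\ell(R^b+j)$. Finally,

$$\|\mathcal B_1\cdots\mathcal B_\ell\|_{\rm HS}\le\|\mathcal B_1\|_{\rm HS}\prod_{i=2}^{\ell}\|\mathcal B_i\|_{\rm op}\le C\rho^{\ell/2}j^{-(\ell-1)/2}.\qquad∎$$

**Lemma 3.** *For every $(U,V)$ and $k\ge C$, there is a $k$-dimensional embedding model with the same $U$ whose scores satisfy*

$$\sum_{x\ne y}|G_{xy}-\Lambda_{xy}|^2\le C\Big(\frac{n^2\rho^{\,g-1}}{k^{g-2}}+\rho\Big),\qquad\rho=\delta+\frac1n+e^{-k^c}.$$

*The first term is absent if $g=\infty$.*

*Proof.* Let $b\ge1$ bound the number of edges of the patterns in (6), and assume $\kappa\geq1$. Put $j=\lfloor k/C_1\rfloor$ for a large constant $C_1$. Apply Lemma 1 with $D=\lceil j^{1/(\kappa b)}\rceil$. Its rank bound $R$ satisfies $R^b\le Cj$. Also, $4^{-D}\le e^{-k^c}$ for $c=1/(2\kappa b)$ and all large $k$.

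Apply Lemma 2(b) to the main patterns, with $\ell=g-1$. Their total squared error is at most $Cn^2\rho^{g-1}j^{2-g}$. If $g=\infty$, the roots of each main pattern are disconnected, so $t_F$ already has rank at most one.

Apply Lemma 2(a) to the other patterns. Because of the prefactor $1/n$ in (6), their total squared error is at most $C\rho$.

Summing gives score matrices $G^s$ of rank at most $Cj$. Replace $G^s$ by $\frac12\big(G^s+(G^{\bar s})^\top\big)$. Since $\Lambda_{xy}(s)=\Lambda_{yx}(\bar s)$, this does not increase the total error.

Let the columns of a matrix $\Omega$ form an orthonormal basis for the sum of the column spaces of all the $G^s$. This sum also contains their row spaces. Hence $G^s=\Omega\Theta_s\Omega^\top$ with $\Theta_{\bar s}=\Theta_s^\top$. Take $\omega_x$ to be row $x$ of $\Omega$ followed by $U_x$, and pad with zeros. The dimension needed is at most $Cj+|\mathcal U|\le k$ when $C_1$ and $k$ are large enough. ∎

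### B.4 From scores to the ELBO

Let $Q=(U,V)$ be a fixed point, and let $Q'=(U,V')$ be the model from Lemma 3. Since $\delta\le4m/n^2$, we have $\rho\le4\rho_k$. Equation (1) gives the identity

$$\mathcal L(Q)-\mathcal L(Q')=\sum_e\mathrm{KL}(V'_e\|V_e)-\Big[H(U,V')-H(U,V)-\sum_e\langle\Lambda_e,V'_e-V_e\rangle\Big].$$

The first sum equals $\mathrm{KL}(Q'\|Q)$. By (7), the bracket is at most $C\sum_e|V'_e-V_e|^2$ in absolute value. By (2), both terms are at most $C\sum_e|G_e-\Lambda_e|^2$. Lemma 3 completes the proof of Theorem 1. ∎

**Fully factorized posteriors.** Let the matrices $V^s$ be the probability matrices of the binary predicates and their transposes, and apply the sigmoid to each coordinate. By assumption, each edge of a shape carries only one atom. Differentiating an injective grounding therefore still deletes that edge, and (6) holds as stated.

Two atoms on the same pair interact only through non-injective groundings. This adds $O(1/n)$ to the absolute row sums of the Hessian, which stay bounded. The rest of the proof is unchanged. In Appendix A, the optimal factors $V_e^*$ are already fully factorized, so that proof also applies.

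**Strong rules on few pairs.** Keep $V'_e=V_e$ on the designated pairs. The extra function then has the same expectation under $Q$ and $Q'$. On all other pairs, (1) holds with the fields of the scaled formulae. Both the defect bound and the identity above remain valid.

## C Proof of Theorem 3

Identify the types in a world with their indicator vectors. Write $\Lambda(A)$ and $\Lambda(p)$ for the fields at $(u,A)$ and $(u,p)$. Then

$$p_e=\operatorname{softmax}_{\Sigma_e}\big(\Lambda_e(A)\big).$$

Following the method of Chatterjee & Dembo (2016), we first show that

$$\mathbb E\,|\Lambda_e(A)-\Lambda_e(p)|^2\le C/n. \tag{9}$$

Let $Z$ be one coordinate of this difference, so that $|Z|\le C$. Integrating along the segment from $p$ to $A$ gives

$$Z=\sum_{e'\ne e}\langle J_{e'},A_{e'}-p_{e'}\rangle,$$

where $J_{e'}$ is a second derivative of $H$ averaged over the segment. By (7), $|J_{e'}|\le Ca_{ee'}$.

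Now change only $A_{e'}$. By (2) and (7), the field $\Lambda_e(A)$ and every coordinate of $p$ change by $O(1/n)$. Hence $Z$ changes by $O(1/n)$. The second derivative defining $J_{e'}$ does not depend on coordinate $e'$, so $J_{e'}$ changes by $O(a_{ee'}/n)$. The product $ZJ_{e'}$ therefore changes by $O(a_{ee'}/n)$.

The vector $A_{e'}-p_{e'}$ has conditional mean zero given the rest of the world. It follows that

$$\mathbb EZ^2=\sum_{e'\neq e}\mathbb E\langle ZJ_{e'},A_{e'}-p_{e'}\rangle\le\frac Cn\sum_{e'\ne e}a_{ee'}\le\frac Cn ,$$

which proves (9).

Put

$$W=\frac1{n^2}\sum_{x\ne y}|\Lambda_{xy}(A)-\Lambda_{xy}(p)|^2 .$$

Then $W\le C$ and $\mathbb EW\le C/n$. By (2), the defect of $(u,p)$ is at most $4m/n^2+W$. Apply Lemma 3 to $(u,p)$. For finite $g$, the bound $W\le C$ gives $(\rho_k+W)^{g-1}\le C(\rho_k^{\,g-1}+W)$. Using (2) once more, we obtain

$$\sum_e\mathrm{KL}(p_e\|V_e')\le\sum_e|G_e-\Lambda_e(p)|^2+\sum_e|\Lambda_e(p)-\Lambda_e(A)|^2\le C(\mathcal E_k+\rho_k+n^2W).$$

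Taking expectations proves the theorem. ∎
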